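\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\title{Distributionally Robust Optimization with Unimodal Densities:\\ Optimal Convergence Rates in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In data-driven distributionally robust optimization (DRO), an ambiguity set that covers the true distribution certifies the cost of a decision, at the price of overstating it. Chen, Lin and Xu proved that this price tends to zero for a confidence band around a univariate, H\"older continuous, unimodal density with known mode and known upper bound. We determine the optimal rate in every dimension $m$. We construct one ambiguity set that covers every density with convex level sets on a given box. It needs neither smoothness nor knowledge of the mode or of an upper bound. For bounded densities, $N$ observations and losses of any H\"older order $\gamma\ge0$, the robust value converges at the rate $N^{-\kappa}$, where
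\[
\kappa=\min\Big\{\frac{2+2\gamma}{m+5},\ \frac{2+\gamma}{m+4},\ \frac12\Big\}.
\]
An extra factor $\log N$ appears only at the transition values of $\gamma$. No ambiguity set with guaranteed coverage has a worst-case rate better than $N^{-\kappa}$. We also prove that confidence bands cannot attain these rates: in every nondegenerate continuous stochastic program, their worst-case error is at least of order $(\log N/N)^{2/(m+5)}$.
\end{abstract}

\section{Introduction}

A stochastic program seeks a decision $x$ in a feasible set $\X$ with the smallest expected loss,
\begin{equation}\label{eq:sp}
v^*:=\inf_{x\in\X}\Ep_{p^*}[f(x,\xi)],
\end{equation}
where the random vector $\xi\in\RR^m$ has density $p^*$. When $p^*$ is seen only through $N$ independent observations, \emph{distributionally robust optimization} (DRO) builds a set $\DD$ of plausible densities and solves
\begin{equation}\label{eq:dro}
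v^*_{\DD}:=\inf_{x\in\X}\sup_{q\in\DD}\Ep_q[f(x,\xi)].
\end{equation}
If $p^*\in\DD$, then $v^*_\DD$ bounds the true cost of the robust decision. The price of this certificate is $v^*_\DD-v^*$.

Chen, Lin and Xu \cite{CLX} proposed to lower the price by using the shape of $p^*$. Their set consists of the densities inside the confidence band of Hengartner and Stark \cite{HS}. Their main result (Theorem~2 in the arXiv version) assumes that $m=1$, that $p^*$ is H\"older continuous and unimodal on a known interval, and that its mode and an upper bound are known. It states that, for bounded $f$, the robust objective converges in probability to the true one, uniformly in $x$. The theorem gives no rate. For $m>1$ they prove convergence for a kernel band, which relies on smoothness instead of shape.

In this paper, a density on $\RR^m$ is unimodal if its upper level sets are convex. For losses of H\"older order $\gamma$ in $\xi$, with $\gamma=0$ meaning bounded and measurable, define
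\begin{equation}\label{eq:kappa}
\kappa(m,\gamma):=\min\Big\{\frac{2+2\gamma}{m+5},\frac{2+\gamma}{m+4},\frac12\Big\}
=\begin{cases}
\frac{2+2\gamma}{m+5},&0\le\gamma\le\frac2{m+3},\\[2pt]
\frac{2+\gamma}{m+4},&\frac2{m+3}\le\gamma\le\frac m2,\\[2pt]
\frac12,&\gamma\ge\frac m2 .
\end{cases}
\end{equation}
We construct a single ambiguity set whose price is $O(N^{-\kappa})$ for all $\gamma$ at once, with an extra $\log N$ when $\gamma\in\{2/(m+3),m/2\}$ (Theorem~\ref{thm:main}). Of the assumptions on $p^*$ in \cite{CLX}, coverage and convergence use only unimodality and a known box containing the support. The rate also requires $p^*$ to be bounded, but the bound need not be known. The order $N^{-\kappa}$ cannot be improved, even by a set designed for the loss at hand (Theorem~\ref{thm:lower}), and no confidence band attains it (Theorem~\ref{thm:band}).

The closest rates that we know come from estimation under smoothness assumptions. For densities of Besov smoothness $s$, the exponent is $\min\{(s+\gamma)/(2s+m),1/2\}$; see Uppal, Singh and P\'oczos \cite{USP} and, for Wasserstein distances, Niles-Weed and Berthet \cite{NWB}. A unimodal density may jump, so it has at most one derivative in the $L^1$ sense. The exponent \eqref{eq:kappa} is strictly larger than the one for $s=1$ whenever $m\ge2$ and $\gamma<m/2$. For Lipschitz losses and $m\ge3$ the comparison is as follows.
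\begin{center}
\begin{tabular}{ll}
\hline
Wasserstein ball around the empirical distribution \cite{EK,FG} & $N^{-1/m}$\\
Smoothness-based rate with $s=1$ \cite{USP,NWB} & $N^{-2/(m+2)}$\\
Any confidence band (Theorem~\ref{thm:band}) & at best $(\log N/N)^{2/(m+5)}$\\
This paper (Theorems~\ref{thm:main} and~\ref{thm:lower}) & $N^{-3/(m+4)}$, optimal\\
\hline
\end{tabular}
\end{center}
The last entry is the rate for densities with two derivatives, although a unimodal density need not be continuous.

Two edge cases of \eqref{eq:kappa} are not new as estimation exponents. For $m=1$ they are the exponents for densities of bounded variation. For $\gamma=0$ the exponent can be obtained by applying Bronshtein's entropy bound \cite{Br} to each level set and using the estimator of Yatracos \cite{Ya}. The main work concerns $m\ge2$ and $0<\gamma<m/2$. It rests on an approximation theorem for arbitrary nested convex sets (Proposition~\ref{prop:key}).

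Section~\ref{sec:dro} sets up the problem. Section~\ref{sec:sets} constructs the ambiguity set and states its coverage and convergence rate. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} describes what remains open, including efficient computation. The longer proofs are in the Appendix.

\subsection{Literature review}

Four other lines of work bear on our results.
\begin{itemize}
\item \emph{Shape-restricted sets.} Finite-sample confidence bands are available for unimodal densities \cite{HS}, log-concave densities \cite{WASB} and shape-restricted regression \cite{Du,DMS}. Logarithmic factors like the one in Theorem~\ref{thm:band} are familiar from the widths of such bands. Lam, Liu and Zhang \cite{LLZ} study the representation and computation of DRO under a different multivariate shape constraint, orthounimodality.

\item \emph{Test-based sets.} Bertsimas, Gupta and Kallus \cite{BGK} obtain ambiguity sets by inverting goodness-of-fit tests, and our set is of this kind. To compare estimates through the sign of their difference we use the device of Yatracos \cite{Ya}, in the split-sample form of Devroye and Lugosi \cite{DL}.

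\item \emph{Loss-dependent calibration.} For a loss class of bounded complexity, rates near $N^{-1/2}$ can be had by giving up coverage \cite{Gao} or by defining the set through the losses \cite{FCHW}. Like \cite{CLX}, we assume nothing about the dependence of $f$ on $x$.

\item \emph{Geometric multiscale analysis.} Averaging wavelet coefficients along a direction field chosen from a finite family is the idea behind bandlet estimation \cite{DLM}. Elongated cells along curved edges also underlie curvelets \cite{CD}. We borrow both ideas. Those works treat planar images with finitely many smooth edges. Here there is a continuum of level sets in $\RR^m$, which may be thin, have corners and touch one another.
\end{itemize}

\subsection{Notation and terminology}

Let $\Xi=[0,1]^m$ and $\Omega=[-1,2]^m$, and let $\|\cdot\|_1$ be the norm of $L^1(\Omega)$. The symbol $|\cdot|$ denotes Euclidean norm, volume or cardinality. We write $B(z,r)$ for a closed ball, $\I_C$ for an indicator and $S$ for surface measure. A density is identified with its measure. For unit vectors let $\sin(w,w')=(1-(w\cdot w')^2)^{1/2}$. This is a metric on lines, it is at most $|w-w'|$, and
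\begin{equation}\label{eq:sin}
|w'\cdot z|\le|w\cdot z|+|z|\sin(w,w')\qquad(z\in\RR^m).
\end{equation}
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ in the statements and proofs depend only on $m$, and on $\gamma$ where it appears, unless we say otherwise.

Let $\FF_0$ be the set of measurable functions on $\RR^m$ bounded by one in absolute value. For $\gamma=n+\beta$ with an integer $n\ge0$ and $\beta\in(0,1]$, let $\FF_\gamma$ be the set of functions whose partial derivatives of orders $0,\dots,n$ are bounded by one, and whose derivatives of order $n$ are $\beta$-H\"older with constant one. Put $d_\gamma(p,q)=\sup_{g\in\FF_\gamma}|\int g\,(p-q)|$.

A function $p\ge0$ that vanishes off $\Xi$ is \emph{unimodal} if $\{p>t\}$ is convex for every $t\ge0$. Let $\UU$ be the set of unimodal densities and $\UU(U)=\{p\in\UU:p\le U\}$.

\section{Data-Driven Distributionally Robust Optimization}\label{sec:dro}

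We observe independent draws $\hat\xi^1,\dots,\hat\xi^N$ from $p^*$, where $N\ge2$, and fix $\alpha\in(0,1)$. A data-dependent set of densities $\DD$ is \emph{valid} over a class if $\PP(p^*\in\DD)\ge1-\alpha$ for every $p^*$ in that class. We measure its size by
\[
G_\gamma(\DD):=\sup_{q\in\DD}d_\gamma(q,p^*).
\]
This quantity controls both errors in the convergence theorem of \cite{CLX}, and also the quality of the robust decision.

\begin{proposition}\label{prop:value}
Suppose $\DD\ne\emptyset$ and $f(x,\cdot)\in\FF_\gamma$ for all $x\in\X$. Then
\[
|v^*_\DD-v^*|\le\sup_{x\in\X}\Big|\sup_{q\in\DD}\Ep_q[f(x,\xi)]-\Ep_{p^*}[f(x,\xi)]\Big|\le G_\gamma(\DD),
\]
and every minimizer $\hat x$ of \eqref{eq:dro} satisfies $\Ep_{p^*}[f(\hat x,\xi)]\le v^*+2G_\gamma(\DD)$.
\end{proposition}

\begin{proof}
For all $x\in\X$ and $q\in\DD$ the two expectations differ by at most $G_\gamma(\DD)$. Taking suprema and infima preserves this bound. Finally, $\Ep_{p^*}[f(\hat x,\xi)]\le v^*_\DD+G_\gamma(\DD)$.
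\end{proof}

\section{Data-Driven Ambiguity Sets}\label{sec:sets}

Throughout this section we work under the following conditions.

\begin{assumption}\label{ass}\mbox{}
\begin{itemize}
\item[A1.] The support of $p^*$ lies in a known box, which we rescale to $\Xi$.
\item[A2.] The density $p^*$ is unimodal.
\end{itemize}
\end{assumption}

\subsection{Directional averaging at each scale}

Fix a smooth even function $K$ supported in $B(0,1/2)$ such that $K*g=g$ for all polynomials $g$ of degree at most $m$. Put
\[
h_j=2^{-j},\qquad K_j=h_j^{-m}K(\cdot/h_j),\qquad\psi_0=K_0,\qquad\psi_j=K_j-K_{j-1}\quad(j\ge1).
\]
Then $\psi_j$ is supported in $B(0,h_j)$, and $\int\psi_j=0$ for $j\ge1$. The next lemma records two standard facts.

\begin{lemma}\label{lem:lp}\mbox{}
\begin{itemize}
\item[(a)] If $0\le\gamma\le m$ and $p,q$ are integrable and vanish off $\Xi$, then
$d_\gamma(p,q)\lesssim\sum_{j\ge0}h_j^\gamma\|\psi_j*(p-q)\|_1$.
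\item[(b)] If $j\ge1$ and $C\subset\Omega$ is a convex body, then $|\psi_j*\I_C(z)|\lesssim h_j^{1-m}S(\partial C\cap B(z,h_j))$. Consequently $\|\psi_j*p\|_1\lesssim Uh_j$ for every unimodal function $p\le U$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The functions $F_j=3K_j*K_j-2K_j*K_j*K_j$ form an approximate identity. We have $F_0=\chi_0*\psi_0$ and $F_j-F_{j-1}=\chi_j*\psi_j$, where $\chi_0=3K_0-2K_0*K_0$ and
\[
\chi_j=3(K_j+K_{j-1})-2(K_j*K_j+K_j*K_{j-1}+K_{j-1}*K_{j-1}).
\]
Each $\chi_j$ is even, is supported in $B(0,2h_j)$ and has $L^1$ norm $O(1)$. For $j\ge1$ it annihilates polynomials of degree at most $m$. Hence $\|\chi_j*g\|_\infty\lesssim h_j^\gamma$ for $g\in\FF_\gamma$, by Taylor's formula. Now use $\int g\,(p-q)=\sum_j\int(\chi_j*g)\,(\psi_j*(p-q))$.

(b) Since $\int\psi_j=0$, we have $|\psi_j*\I_C(z)|\lesssim h_j^{-m}\inf_c\int_{B(z,h_j)}|\I_C-c|$. The Poincar\'e inequality for functions of bounded variation gives the first claim. For the second, integrate over $z$ and use $S(\partial C)\le S(\partial\Omega)$ and $p=\int_0^U\I_{\{p>t\}}dt$.
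\end{proof}

It therefore suffices to control $\psi_j*p^*$ in $L^1$ at every scale $h=h_j$. The empirical estimate has error $O((Nh^m)^{-1/2})$, and the estimate zero has error $O(Uh)$. At intermediate scales both are too crude. There we average the empirical estimate over discs of radius $\ell\ge h$ that are nearly tangent to the level sets. The next result shows that this creates a bias of order only $\ell^2$, and that a small family of direction fields serves all unimodal functions. For a kernel $A(z,y)$ and a measure $\mu$, write $A\mu(z)=\int A(z,y)\mu(dy)$.

\begin{proposition}\label{prop:key}
Let $m\ge2$, $j\ge1$, $h=h_j\le\ell\le1$ and $D=h^{-1}\ell^{1-m}$. There is a finite family $\cA$ of Borel kernels on $\Omega\times\RR^m$ with the following properties.
\begin{itemize}
\item[(i)] $\log|\cA|\lesssim D$.
\item[(ii)] Every $A\in\cA$ satisfies $\sup|A|\lesssim D$ and $\sup_y\int_\Omega|A(z,y)|dz\lesssim1$.
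\item[(iii)] For every $U>0$ and every unimodal function $p\le U$, some $A\in\cA$ satisfies $\|Ap-\psi_j*p\|_1\lesssim U\ell^2$.
\end{itemize}
\end{proposition}

\begin{proof}
The family is constructed and analyzed in the Appendix.
\end{proof}

\subsection{Multiscale ambiguity sets}

The accuracy that we aim for at scale $h_j$ is
\begin{equation}\label{eq:ej}
e_j:=\begin{cases}
(Nh_j^m)^{-1/2},&h_j>N^{-1/(m+4)},\\
(Nh_j)^{-2/(m+3)},&N^{-2/(m+5)}\le h_j\le N^{-1/(m+4)},\\
h_j,&h_j<N^{-2/(m+5)}.
\end{cases}
\end{equation}
Let $J$ be the largest $j$ with $h_j\ge N^{-2/(m+5)}$, and let $j\le J$. If $m=1$ or $h_j>N^{-1/(m+4)}$, let $\cA_j$ consist of the single kernel $\psi_j(z-y)$, and put $D_j=h_j^{-m}$. Otherwise let $\cA_j$ and $D_j$ be given by Proposition~\ref{prop:key} with $\ell=(Nh_j)^{-1/(m+3)}\in[h_j,1]$. In both cases
\begin{equation}\label{eq:Dj}
e_j=\sqrt{D_j/N},\qquad D_j\ge2^j\qquad(j\le J),
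\end{equation}
and properties (i)--(iii) hold with $D_j$ in place of $D$ and $e_j$ in place of $\ell^2$.

Algorithm~\ref{alg} uses these families to measure the disagreement between a candidate density and the data. Its term $\Delta_1$ will remove the need for a known upper bound. The term $\Delta_2$ compares directional averages, and $\Delta_3$ links candidates that need different direction fields.

\begin{algorithm}[h]
\caption{Multiscale discrepancy $\Delta(q)$}\label{alg}
\begin{algorithmic}[1]
\Require Observations $\hat\xi^1,\dots,\hat\xi^N$ and a density $q$ on $\Xi$.
\State Let $\hat P_1$ and $\hat P_2$ be the empirical measures of the first $\lfloor N/2\rfloor$ observations and of the others.
\State For $j\le J$ and $A,B\in\cA_j$, put $s_{AB}=\I_\Omega\operatorname{sign}(A\hat P_1-B\hat P_1)$ and $\phi_{AB}=\psi_j*s_{AB}$.
\State $\Delta_1=\sqrt N\sup_E|\hat P_1(E)-q(E)|$, where $E$ ranges over ellipsoids and half-spaces.
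\State $\Delta_2=\max_{j\le J}\max_{A\in\cA_j}e_j^{-1}\|A(\hat P_1-q)\|_1$.
\State $\Delta_3=\max_{j\le J}\max_{A,B\in\cA_j}e_j^{-1}|\int\phi_{AB}\,d(\hat P_2-q)|$.
\Ensure $\Delta(q)=\max\{\Delta_1,\Delta_2,\Delta_3\}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:conc}
There is a constant $c_0=c_0(m)$ such that, with $\tau(\theta):=c_0\sqrt{\log(e/\theta)}$, we have $\PP(\Delta(p^*)\le\tau(\theta))\ge1-\theta$ for every density $p^*$ on $\Xi$ and every $\theta\in(0,1)$.
\end{proposition}

\begin{proof}
Each half of the sample has at least $N/3$ points. For $A\in\cA_j$, the Cauchy--Schwarz inequality and (ii) give
\[
\Ep\|A(\hat P_1-p^*)\|_1\lesssim\Big(\frac1N\sup_y\int_\Omega A(z,y)^2dz\Big)^{1/2}\lesssim\sqrt{D_j/N}=e_j .
\]
By (ii), changing one observation changes this norm by $O(1/N)$. So for $t\ge1$, McDiarmid's inequality bounds the norm by $O(e_j+\sqrt{t/N})$ with probability at least $1-e^{-t}$. Given $\hat P_1$, each $\phi_{AB}$ is a fixed function of size $O(1)$. Hoeffding's inequality gives the same bound for $|\int\phi_{AB}\,d(\hat P_2-p^*)|$.

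At scale $j$ take $t=t_j=\log(e/\theta)+cD_j$. By (i) and \eqref{eq:Dj}, a large $c=c(m)$ makes $\sum_j2|\cA_j|^2e^{-t_j}\le\theta/2$. Also $\sqrt{t_j/N}\lesssim e_j\sqrt{\log(e/\theta)}$. This bounds $\Delta_2$ and $\Delta_3$. Ellipsoids and half-spaces form a class of finite VC dimension, so $\Ep\Delta_1\lesssim1$ \cite[Chapters 3--4]{DL}. By McDiarmid's inequality, $\Delta_1\lesssim\sqrt{\log(e/\theta)}$ with probability at least $1-\theta/2$.
\end{proof}

Our multiscale ambiguity set is
\begin{equation}\label{eq:set}
\DD^{MS}:=\Big\{q\in\UU:\ \Delta(q)\le\inf_{p\in\UU}\Delta(p)+\tau(\alpha)\Big\}.
\end{equation}
It is never empty, and it depends only on the data, the box and $\alpha$. Since $\Delta\ge0$, Proposition~\ref{prop:conc} yields its validity.

\begin{theorem}\label{thm:cover}
Under Assumption~\ref{ass}, $\PP(p^*\in\DD^{MS})\ge1-\alpha$ for every $N\ge2$.
\end{theorem}

The next theorem is our main result. By Proposition~\ref{prop:value}, its bounds on $G_\gamma$ apply to the robust objective uniformly in $x$, to the optimal value and to the excess cost of the robust decision.

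\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $\theta\in(0,1)$ and $L=\sqrt{\log(e/(\alpha\theta))}$.
\begin{itemize}
\item[(a)] If $p^*\le U$, then with probability at least $1-\theta$, simultaneously for all $\gamma\ge0$,
\[
G_\gamma(\DD^{MS})\lesssim(U+L)\,N^{-\kappa(m,\gamma)}\times
\begin{cases}\log N,&\gamma\in\{\frac2{m+3},\frac m2\},\\1,&\text{otherwise.}\end{cases}
\]
\item[(b)] Even if $p^*$ is unbounded, $G_0(\DD^{MS})\to0$ in probability as $N\to\infty$.
\item[(c)] With probability at least $1-\theta$, we have $|\Ep_q[g(w\cdot\xi)]-\Ep_{p^*}[g(w\cdot\xi)]|\lesssim L/\sqrt N$ for all $q\in\DD^{MS}$, all unit vectors $w$ and all $1$-Lipschitz $g:\RR\to\RR$.
\end{itemize}
\end{theorem}

\begin{proof}
The proof is in the Appendix.
\end{proof}

In the setting of \cite[Theorem 2]{CLX}, part (a) gives the rate $N^{-1/3}$ for bounded losses and $N^{-1/2}$ for Lipschitz losses. Part (c) gives $N^{-1/2}$ for the newsvendor and mean--CVaR portfolio losses studied there, in any dimension.

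\section{Lower Bounds}\label{sec:lower}

Let $\UU_0$ be the set of densities in $\UU(2)$ that are $1$-Lipschitz on $\Xi$ and attain their maximum at the origin. Our lower bounds require validity only over $\UU_0$. Thus they hold even when the mode, an upper bound and a Lipschitz constant are known.

\subsection{Arbitrary ambiguity sets}

\begin{theorem}\label{thm:lower}
Fix $m\ge1$, $\gamma\ge0$ and $\alpha\in(0,1)$, and let $\kappa=\kappa(m,\gamma)$. There is $c>0$ such that the following holds for all large $N$. There are a compact convex set $\X$ and a loss $f$, linear in $x$ and with $f(x,\cdot)\in\FF_\gamma$ for $x\in\X$, such that every $\DD$ valid over $\UU_0$ satisfies both statements below.
\begin{itemize}
\item[(a)] For some $p^*\in\UU_0$, $\ \PP(v^*_\DD-v^*\ge cN^{-\kappa})\ge(1-\alpha)/2$.
\item[(b)] For some $p^*\in\UU_0$ and some nonrandom $x\in\X$,
\[
\PP\Big(\sup_{q\in\DD}\Ep_q[f(x,\xi)]-\Ep_{p^*}[f(x,\xi)]\ge cN^{-\kappa}\Big)\ge\frac{1-\alpha}2 .
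\]
\end{itemize}
\end{theorem}

\begin{proof}
The proof is in the Appendix.
\end{proof}

In part (a) the set may be designed for the given program, whose number of variables may grow with $N$. Part (b) shows that a set chosen before the loss pays the same price on a single loss with no decision variable.

\subsection{Confidence bands}

A \emph{band set} consists of all densities $q$ on $\Xi$ with $l\le q\le u$, where $l$ and $u$ are data-dependent functions. This is the form of ambiguity set proposed in \cite{CLX}.

\begin{theorem}\label{thm:band}
Let $\X$ be compact and let $f$ be continuous on $\X\times\Xi$. Suppose that no $f(x,\cdot)$ is constant on $\Xi$. There is $c=c(f,m,\alpha)>0$ such that, for all large $N$ and every band set $\DD$ valid over $\UU_0$, some $p^*\in\UU_0$ satisfies
\[
\PP\Big(v^*_\DD-v^*\ge c\,(\log N/N)^{2/(m+5)}\Big)\ge\frac{1-\alpha}2 .
\]
\end{theorem}

\begin{proof}
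The proof is in the Appendix.
\end{proof}

This bound holds however smooth the loss is. In the newsvendor problem, for example, every valid band has worst-case error at least of order $(\log N/N)^{1/3}$, whereas $\DD^{MS}$ has error of order at most $N^{-1/2}$.

\section{Conclusions}\label{sec:concl}

We have determined the optimal convergence rate of DRO with guaranteed coverage over bounded unimodal densities, in every dimension and for every H\"older order of the loss apart from the transition values. One ambiguity set attains all these rates, and no confidence band does.

Three limitations remain. At $\gamma=2/(m+3)$ and $\gamma=m/2$, our upper and lower bounds differ by a factor $\log N$. We have not evaluated the dimension-dependent constants, including $c_0$. Finally, the results are statistical. For $m\ge2$ the families $\cA_j$ can be exponentially large, and we have no counterpart for \eqref{eq:set} of the subgradient method that \cite{CLX} gives for bands.

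\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:key}}

Let $C\subset\Omega$ be a convex body with smooth boundary. For $y\in\partial C$, let $\nu(y)$ be the outer unit normal and $H(y)\ge0$ the sum of the principal curvatures. Monotonicity of the quermassintegrals under inclusion \cite{Sch} gives $\int_{\partial C}H\,dS\lesssim1$. Let $r_C(y)$ be the largest $r$ such that the tangent disc $\{y+w:w\perp\nu(y),\ |w|\le r\}$ lies in $C+B(0,h)$. Then $h\le r_C(y)\le4\sqrt m$. We begin with two lemmas about a single body.

\begin{lemma}\label{lem:flat}
$\int_{\partial C}r_C(y)^{-2}\,dS(y)\lesssim1/h$.
\end{lemma}

\begin{proof}
Consider first a smooth planar convex body. Parametrize its boundary periodically by arclength $s\mapsto\zeta(s)$, in either orientation. Let $\mu(ds)=|\zeta''(s)|ds$, which has mass $2\pi$ per period. Let $r=r(s)$ be the largest number for which $\zeta(s)+r\zeta'(s)$ is within distance $h$ of the body. Then
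\begin{equation}\label{eq:planar}
h\le|\zeta(s+r)-\zeta(s)-r\zeta'(s)|\le r\,\mu([s,s+r]).
\end{equation}
Cut $[0,\infty)$ into consecutive intervals $I_1,I_2,\dots$ with $|I_i|\mu_i=h$, where $\mu_i=\mu(I_i)$. For a given body their lengths are bounded above and away from zero.

Let $s\in I_i$ lie at distance $t$ from the right endpoint. By \eqref{eq:planar}, $r\ge t$. If $[s,s+r]\subset I_i\cup I_{i+1}$, then \eqref{eq:planar} gives $h/r\le\mu_i+\mu_{i+1}$. Otherwise $r\ge|I_{i+1}|$, and so $h/r\le\mu_{i+1}$. Therefore
\[
\int_{I_i}\frac{h^2}{r(s)^2}\,ds\le\int_0^\infty\min\{h/t,\ \mu_i+\mu_{i+1}\}^2dt=2h(\mu_i+\mu_{i+1}).
\]
Sum over the intervals that meet the first $n$ periods, divide by $n$, and let $n\to\infty$. The integral of $r^{-2}$ over one period is then at most $8\pi/h$.

In general, by symmetry among the coordinates, it suffices to integrate over $\Gamma=\{y\in\partial C:|\nu_m(y)|\ge m^{-1/2}\}$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. For $y\in\Gamma$ and $i<m$, the plane $y+\operatorname{span}(\mathbf e_i,\mathbf e_m)$ meets the interior of $C$. It thus cuts out a smooth planar body, whose tangent at $y$ is $v_i=\mathbf e_i-(\nu_i/\nu_m)\mathbf e_m$, with $|v_i|\le\sqrt m$. Let $r_i^\pm(y)$ be the planar quantities above for the two orientations.

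Every tangent vector has the form $w=\sum_{i<m}w_iv_i$, with $\sum_i|w_i||v_i|\le m|w|$. Since $C+B(0,h)$ is convex, it follows that $r_C(y)\ge m^{-1}\min_{i,\pm}r_i^\pm(y)$. On $\Gamma$ we have $dS\le\sqrt m\,dy_1\cdots dy_{m-1}$, and $dy_i\le ds$ along the $i$th section. The planar bound and Fubini's theorem in the other $m-2$ coordinates give $\int_\Gamma(r_i^\pm)^{-2}dS\lesssim1/h$. Sum over $i$ and the two signs.
\end{proof}

\begin{lemma}\label{lem:second}
For $|v|\le1$ and $z\in\RR^m$,
\[
|\partial_v^2(\psi_j*\I_C)(z)|\lesssim h^{-m}\int_{\partial C\cap B(z,h)}\Big(\frac{(v\cdot\nu)^2}h+H\Big)dS .
\]
\end{lemma}

\begin{proof}
Put $\varphi=\psi_j(z-\cdot)$ and $v_T=v-(v\cdot\nu)\nu$. The divergence theorem, first in $C$ and then on the closed surface $\partial C$, gives
\[
\int_C\partial_v^2\varphi=\int_{\partial C}(v\cdot\nu)\,\partial_v\varphi\,dS
=\int_{\partial C}\Big[(v\cdot\nu)^2\partial_\nu\varphi-\varphi\,\operatorname{div}_{\partial C}\big((v\cdot\nu)v_T\big)\Big]dS .
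\]
The surface divergence equals $\mathrm{II}(v_T,v_T)-(v\cdot\nu)^2H$, where the second fundamental form $\mathrm{II}$ is positive semidefinite with trace $H$. It therefore lies in $[-H,H]$. Finally, $|\varphi|\lesssim h^{-m}$ and $|\nabla\varphi|\lesssim h^{-m-1}$.
\end{proof}

\paragraph{Step 1: nearby tangent discs are nearly parallel.}
A \emph{chain} is a finite family of smooth convex bodies in $\Omega$ that is totally ordered by inclusion. Fix a chain. A \emph{contact} is a pair $a=(C_a,y_a)$ with $C_a$ in the chain and $y_a\in\partial C_a$. Write $\nu_a$ for the normal at $y_a$, and set
\[
r_a=r_{C_a}(y_a),\qquad t_a(z)=\nu_a\cdot(z-y_a),\qquad R_a(z)=r_a-|z-y_a| .
\]
Both $t_a$ and $R_a$ are $1$-Lipschitz. We claim that for all contacts $a,b$ and all $z\in\RR^m$,
\begin{equation}\label{eq:nc}
\min\{R_a(z),R_b(z)\}\sin(\nu_a,\nu_b)\le h+|t_a(z)|+|t_b(z)| .
\end{equation}
By symmetry assume $C_a\subset C_b$. Then $t_b\le0$ on $C_a$, so $t_b\le h$ on the tangent disc of radius $r_a$ at $y_a$. This means $t_b(y_a)+r_a\sin(\nu_a,\nu_b)\le h$. By \eqref{eq:sin},
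\[
|t_b(y_a)|\le|t_b(z)|+|t_a(z)|+|z-y_a|\sin(\nu_a,\nu_b),
\]
and \eqref{eq:nc} follows.

\paragraph{Step 2: the direction field of a chain.}
Call $r$ \emph{admissible} if $r\in\{16\ell,32\ell,64\ell,\dots\}$ and $r\le4\sqrt m$. For each admissible $r$, fix a partition of $\Omega$ into $O(r^{-m})$ cubes of diameter at most $r$. Fix also a maximal $h/(2r)$-separated subset $W_r$ of the unit sphere. These choices do not depend on the chain.

For such a cube $Q$ with center $z_Q$, consider the contacts with $R_a(z_Q)\ge5r$ and $|t_a(z_Q)|\le2r$. For each of them, round $\nu_a$ to a nearest $w\in W_r$ and $t_a(z_Q)$ to a nearest $t\in h\mathbb Z$. Then
\[
|t+w\cdot(z-z_Q)-t_a(z)|\le h\qquad(z\in Q).
\]
The set of pairs $(w,t)$ so obtained is the \emph{list} of $Q$.

For $z\in\Omega$, let $\varrho(z)$ be the largest admissible $r$ for which the list of the cube $Q\ni z$ contains a pair with $|t+w\cdot(z-z_Q)|\le3h$. Let $\omega(z)$ be the vector $w$ of the first such pair in a fixed ordering. If there is no such $r$, put $\varrho(z)=0$ and $\omega(z)=0$. The field $\omega$ is Borel and is determined by the lists. It has two properties.
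\begin{itemize}
\item[(P1)] If $\omega(z)\ne0$, some contact $a$ has $|t_a(z)|\le4h$, $R_a(z)\ge4\varrho(z)$ and $\sin(\omega(z),\nu_a)\le h/(2\varrho(z))$.
\item[(P2)] Every contact $b$ with $|t_b(z)|\le2h$ has $R_b(z)\le12\max\{\varrho(z),16\ell\}$.
\end{itemize}
Property (P1) follows directly from the definitions. For (P2) we may assume $R_b(z)\ge96\ell$. Take the largest admissible $r$ with $6r\le R_b(z)$, and the corresponding cube $Q\ni z$. Then $R_b(z_Q)\ge5r$ and $|t_b(z_Q)|\le2h+r\le2r$. So $b$ contributes a pair to the list of $Q$, and this pair passes the test at $z$. Thus $\varrho(z)\ge r>R_b(z)/12$.

\paragraph{Step 3: counting the fields.}
Group the contacts that contribute to a list according to the orthant of $\nu_a$. This writes the list as a union of $2^m$ sublists. For $a,b$ in one group we have $\nu_a\cdot\nu_b\ge0$, and hence
\[
1-\nu_a\cdot\nu_b\le\sin(\nu_a,\nu_b),\qquad|\nu_a-\nu_b|\le\sqrt2\sin(\nu_a,\nu_b).
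\]
At the point $z=z_Q-t_a(z_Q)\nu_a$ we have $t_a(z)=0$, $\min\{R_a(z),R_b(z)\}\ge3r$ and
\[
|t_b(z)|\le|t_a(z_Q)-t_b(z_Q)|+2r\sin(\nu_a,\nu_b).
\]
By \eqref{eq:nc}, $r\sin(\nu_a,\nu_b)\le h+|t_a(z_Q)-t_b(z_Q)|$. After rounding, any two pairs in a sublist satisfy
\begin{equation}\label{eq:lip}
r|w-w'|\le4h+2|t-t'| .
\end{equation}

We count the sets of pairs that obey \eqref{eq:lip}. The integer $t/h$ ranges over an interval of length $n=O(r/h)$, so there are $e^{O(n)}$ choices for the set of values that occur. Go through these values in increasing order and choose one direction for each. There are $|W_r|\lesssim n^{m-1}$ choices for the first. After a gap of $g\ge1$ there are $O(g^{m-1})\le e^{O(g)}$ choices, by \eqref{eq:lip}, and the gaps sum to at most $n$. At each value, \eqref{eq:lip} then leaves $O(1)$ possibilities for the set of remaining directions.

So there are $e^{O(r/h)}$ possible lists for each cube. As the chain varies, the logarithm of the number of fields is therefore at most a constant times
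\begin{equation}\label{eq:count}
\sum_{r\text{ admissible}}r^{-m}\cdot\frac rh\lesssim\frac{\ell^{1-m}}h=D,
\end{equation}
where we used $m\ge2$.

\paragraph{Step 4: geometry of the slabs.}
For $\omega(z)\ne0$ define
\[
T(z)=\{y:\ |\omega(z)\cdot(y-z)|\le h,\ |y-z|\le2\ell\}.
\]
Let $y\in T(z)$ and let $a$ be the contact in (P1). By \eqref{eq:sin} and $\varrho(z)\ge16\ell$,
\begin{equation}\label{eq:aty}
|t_a(y)|\le6h,\qquad R_a(y)\ge\varrho(z).
\end{equation}
We derive two consequences.
\begin{itemize}
\item[(G1)] For every $y$, the set $\{z:y\in T(z)\}$ lies within distance $3h$ of a hyperplane through $y$.
\item[(G2)] If $b$ is a contact and $y_b\in T(z)$, then $\sin(\omega(z),\nu_b)\lesssim h/r_b$.
\end{itemize}
For (G1), let $y\in T(z)\cap T(z')$, with contacts $a,a'$ from (P1). By \eqref{eq:nc} at $y$ and \eqref{eq:aty}, $\sin(\nu_a,\nu_{a'})\le13h/(16\ell)$. Hence $\sin(\omega(z),\omega(z'))\le h/\ell$, and \eqref{eq:sin} gives $|\omega(z')\cdot(z-y)|\le3h$. Now fix $z'$ and let $z$ vary.

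For (G2), write $\varrho=\varrho(z)$. Applying \eqref{eq:nc} at $y_b$ and using \eqref{eq:aty} and (P1), we get
\[
\sin(\omega(z),\nu_b)\le\frac{8h}{\min\{\varrho,r_b\}} .
\]
This proves (G2) if $r_b\le\varrho$. If $r_b>\varrho$, then \eqref{eq:sin} gives $|t_b(z)|\le h+2\ell\cdot8h/\varrho\le2h$. By (P2), $r_b\le12\varrho+2\ell\le13\varrho$, and (G2) follows again.

\paragraph{Step 5: the kernels.}
For $\omega(z)\ne0$, let $\pi_z$ be the uniform probability measure on the unit ball of $\omega(z)^\perp$. For $s\in[0,1]$ put
\[
A(z,y)=\int\psi_j(z+\ell v-y)\,\pi_z(dv),\qquad M_s(z,y)=h^{-m}\pi_z\{v:|z+s\ell v-y|\le h\}.
\]
Set both to zero when $\omega(z)=0$. Let $\cA$ be the family of the kernels $A$ that arise from chains. Property (i) is \eqref{eq:count}.

Let $\lambda=\max\{s\ell,h\}$. Then $M_s\le h^{-1}\lambda^{1-m}$, and $M_s(z,y)=0$ unless $y\in T(z)$ and $|z-y|\le2\lambda$. For fixed $y$, (G1) shows that the set of such $z$ has volume $O(h\lambda^{m-1})$. Hence
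\begin{equation}\label{eq:overlap}
\int_\Omega M_s(z,y)\,dz\lesssim1\qquad\text{for all $y$ and $s$.}
\end{equation}
Since $|A|\lesssim M_1\le D$, property (ii) follows.

\paragraph{Step 6: the bias.}
Let $C$ belong to the chain that defines $A$, and let $g=\psi_j*\I_C$. If $\omega(z)\ne0$, Taylor's formula and the symmetry of $\pi_z$ give
\[
A\I_C(z)-g(z)=\ell^2\int_0^1(1-s)\int\partial_v^2g(z+s\ell v)\,\pi_z(dv)\,ds .
\]
For $v$ in the support of $\pi_z$, every $y\in\partial C\cap B(z+s\ell v,h)$ lies in $T(z)$. By (G2), $|v\cdot\nu(y)|\le\sin(\omega(z),\nu(y))\lesssim h/r_C(y)$. Lemma~\ref{lem:second} therefore yields
\[
|A\I_C(z)-g(z)|\lesssim\ell^2\int_0^1\int_{\partial C}\Big(\frac h{r_C(y)^2}+H(y)\Big)M_s(z,y)\,dS(y)\,ds .
\]
By \eqref{eq:overlap} and Lemma~\ref{lem:flat}, the integral of this bound over $\{\omega\ne0\}$ is $O(\ell^2)$.

If $\omega(z)=0$, then $A\I_C(z)=0$. By (P2), every $y\in\partial C\cap B(z,h)$ has $r_C(y)\le192\ell+h\le193\ell$. Lemmas~\ref{lem:lp}(b) and~\ref{lem:flat} give
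\[
\int_{\{\omega=0\}}|g|\lesssim h\,S\{y\in\partial C:r_C(y)\le193\ell\}\lesssim h\ell^2\int_{\partial C}r_C^{-2}\,dS\lesssim\ell^2 .
\]
Thus $\|A\I_C-\psi_j*\I_C\|_1\lesssim\ell^2$ for every body of the chain.

Finally, let $p\le U$ be unimodal and let $E_i=\{p>iU/n\}$. The function $(U/n)\sum_{i=1}^n\I_{E_i}$ is uniformly within $U/n$ of $p$. For each nonempty $E_i$, choose a smooth convex body $C_i$ with
\[
E_i+B(0,2^{-i}\epsilon)\subset C_i\subset E_i+B(0,2^{1-i}\epsilon).
\]
For small $\epsilon$ these bodies form a chain. Taking $n$ large and then $\epsilon$ small, the function $\tilde p=(U/n)\sum_i\I_{C_i}$ satisfies $\|p-\tilde p\|_1\le U\ell^2$. For the kernel $A$ of this chain, linearity gives $\|A\tilde p-\psi_j*\tilde p\|_1\lesssim U\ell^2$. Both operators have norm $O(1)$ on $L^1$, so (iii) follows. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Write $p=p^*$. We work on the event $\Delta(p)\le\tau(\theta)$, which has probability at least $1-\theta$. Let $q\in\DD^{MS}$. By \eqref{eq:set},
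\[
\delta:=\Delta(p)+\Delta(q)\le2\tau(\theta)+\tau(\alpha)\lesssim L .
\]
The rest of the argument is deterministic. For every ellipsoid or half-space $E$,
\begin{equation}\label{eq:ks}
|p(E)-q(E)|\le\delta/\sqrt N .
\end{equation}
Part (c) follows from \eqref{eq:ks} by integration by parts, because $w\cdot\xi$ ranges over an interval of length at most $\sqrt m$.

\paragraph{Truncation.}
For $U\ge1$ let $\varepsilon=\int(p-U)_+$, so that $p(E)\le U|E|+\varepsilon$ for all $E$. The function $\bar q=\min\{q,2U\}$ is unimodal. We claim that
\begin{equation}\label{eq:trunc}
\|q-\bar q\|_1\lesssim\varepsilon+\delta/\sqrt N .
\end{equation}
We may assume that the convex set $\{q>2U\}$ has positive volume. By John's theorem, its closure contains an ellipsoid $E$ and lies in an ellipsoid $E'$ with $|E'|=m^m|E|$. Since $q(E)\ge2U|E|$, \eqref{eq:ks} gives $U|E|\le\varepsilon+\delta/\sqrt N$. A second use of \eqref{eq:ks} gives
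\[
\|q-\bar q\|_1\le q(E')\le m^mU|E|+\varepsilon+\delta/\sqrt N,
\]
which proves \eqref{eq:trunc}.

\paragraph{Part (a).}
Here $\varepsilon=0$. Let $j\le J$. By (iii), choose $A\in\cA_j$ for $p$ and $B\in\cA_j$ for $\bar q$. Using the definition of $\Delta_2$, property (ii), \eqref{eq:trunc} and $e_j\ge N^{-1/2}$, we obtain
\[
\epsilon_j:=\|\psi_j*p-A\hat P_1\|_1+\|\psi_j*q-B\hat P_1\|_1\lesssim(U+\delta)e_j .
\]
Since $\psi_j$ is even, the definitions of $s_{AB}$ and $\Delta_3$ give
\[
\|\psi_j*(p-q)\|_1\le\epsilon_j+\int s_{AB}\,(A\hat P_1-B\hat P_1)
\le2\epsilon_j+\int\phi_{AB}\,(p-q)\le2\epsilon_j+\delta e_j .
\]
Together with \eqref{eq:trunc}, this shows $\|\psi_j*(p-\bar q)\|_1\lesssim(U+\delta)e_j$ for $j\le J$. For $j>J$ the same bound follows from Lemma~\ref{lem:lp}(b). By Lemma~\ref{lem:lp}(a), \eqref{eq:trunc} and $e_0=N^{-1/2}$,
\[
d_\gamma(p,q)\lesssim(U+\delta)\sum_{j\ge0}h_j^\gamma e_j\qquad(0\le\gamma\le m).
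\]

On the three ranges in \eqref{eq:ej}, the summand is the value at $h=h_j$ of
\[
N^{-1/2}h^{\gamma-m/2},\qquad N^{-2/(m+3)}h^{\gamma-2/(m+3)},\qquad h^{1+\gamma},
\]
respectively. These pieces join continuously. At the endpoints $h=1$, $N^{-1/(m+4)}$ and $N^{-2/(m+5)}$, their values are $N^{-1/2}$, $N^{-(2+\gamma)/(m+4)}$ and $N^{-(2+2\gamma)/(m+5)}$, each at most $N^{-\kappa}$. A range with a nonzero power of $h$ contributes a geometric sum, which is $O(N^{-\kappa})$. The power vanishes only if $\gamma=m/2$ or $\gamma=2/(m+3)$, and the range concerned has $O(\log N)$ terms. This proves (a) for $\gamma\le m$. For $\gamma>m$, use $d_\gamma\lesssim d_m$ and $\kappa(m,m)=1/2$.

\paragraph{Part (b).}
Fix $U\ge1$ and an integer $n\ge0$, and let $\bar p=\min\{p,U\}$. With $F_n$ and $\chi_j$ as in the proof of Lemma~\ref{lem:lp},
\[
\bar p-\bar q=F_n*(\bar p-\bar q)+\sum_{j>n}\chi_j*\psi_j*(\bar p-\bar q).
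\]
By Lemma~\ref{lem:lp}(b), the series has norm $O(U2^{-n})$. For large $N$, each $\cA_j$ with $j\le n$ consists of the kernel $\psi_j(z-y)$ alone. The definition of $\Delta_2$ then gives
\[
\|F_n*(p-q)\|_1\lesssim\sum_{j\le n}\|\psi_j*(p-q)\|_1\le\delta\sum_{j\le n}e_j .
\]
Combining these bounds with \eqref{eq:trunc} and $\|p-\bar p\|_1=\varepsilon$, we get
\[
\|p-q\|_1\lesssim\varepsilon+U2^{-n}+L\,2^{mn/2}/\sqrt N,
\]
uniformly over $q\in\DD^{MS}$. Let $N\to\infty$, then $n\to\infty$, and then $U\to\infty$. Since $\theta$ is arbitrary, (b) follows. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

\paragraph{A family of unimodal densities.}
Write $\xi=(\xi',\xi_m)$ and $s=\xi_m+|\xi'|^2$. The map $\xi\mapsto(\xi',s)$ preserves volume. Let $\bar s$ be the mean of $s$ over $\Xi$, and let $p_0=1+(\bar s-s)/(4m)$ on $\Xi$. This density takes values in $[3/4,5/4]$. Fix a smooth nonzero function $b$ with $|b|\le1$ that is compactly supported in $(0,1)^m$ and orthogonal to all affine functions.

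Let $\ell$ be small and $\ell^2\le h\le\ell$. In the coordinates $(\xi',s)$, take the grid of boxes with a vertex at the origin and with sides $\ell,\dots,\ell,h$. Call $Q_1,\dots,Q_k$ those preimages of boxes that lie in $\Xi$. A preimage that meets $\Xi$ has diameter $O(\ell)$ and volume $h\ell^{m-1}$, so $k\asymp h^{-1}\ell^{1-m}$. Let $b_i$ be the copy of $b$ rescaled to the $i$th box and viewed as a function of $\xi$. Then $\int b_i=\int b_ip_0=0$. For $\eta>0$ and $\sigma\in\{-1,1\}^k$, put
\begin{equation}\label{eq:family}
p_\sigma=p_0+\eta\ell^2\sum_{i=1}^k\sigma_ib_i .
\end{equation}

We check that $p_\sigma\in\UU_0$ when $\eta$ is below a constant depending on $m$. On $\Xi$ we have $p_\sigma=1+(\bar s-V)/(4m)$, where $V(\xi',s)=s-4m\eta\ell^2\sum_i\sigma_ib_i$ is defined on all of $\RR^m$. Since $\ell^2\le h$, we have $\partial_sV\ge1/2$. So the equation $V=t$ defines a smooth function $s=g_t(\xi')$. Implicit differentiation gives $|\nabla g_t|\lesssim\eta\ell$ and
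\[
\|\nabla^2g_t\|\lesssim\|\nabla^2_{\xi'}V\|+|\nabla_{\xi'}\partial_sV|\,|\nabla g_t|+|\partial_s^2V|\,|\nabla g_t|^2
\lesssim\eta\Big(1+\frac{\ell^2}h+\frac{\ell^4}{h^2}\Big)\lesssim\eta .
\]
Hence $g_t(\xi')-|\xi'|^2$ is concave for small $\eta$. The set $\{V<t\}=\{\xi_m<g_t(\xi')-|\xi'|^2\}$ is then convex, and $p_\sigma$ is unimodal. Also $V(\xi',0)=0$, so $V\ge0$ on $\Xi$ and the origin is a mode. Finally, $|\nabla p_0|\le1/2$, while the perturbation in \eqref{eq:family} and its gradient are $O(\eta)$.

\paragraph{The loss.}
For $x\in[-1,1]^k$ let $f(x,\xi)=c_1h^\gamma\sum_ix_ib_i(\xi)$. The derivatives of order $n$ of the sum are $O(h^{-n})$, so $f(x,\cdot)\in\FF_\gamma$ for a small $c_1=c_1(m,\gamma)$. Moreover,
\begin{equation}\label{eq:lin}
\Ep_{p_\sigma}[f(x,\xi)]=\rho\,\frac{x\cdot\sigma}k,\qquad\text{where }\rho\asymp\eta h^\gamma\ell^2 .
\end{equation}

\paragraph{The case $\kappa=1/2$.}
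Let $h=\ell$ be a small constant, $\eta=\eta_0/\sqrt N$ and $\X=\{\mathbf 1\}$. For small $\eta_0=\eta_0(m,\alpha)$, Pinsker's inequality shows that the laws of the sample under $p_{\mathbf 1}$ and $p_{-\mathbf 1}$ are within $(1-\alpha)/2$ in total variation. So under $p^*=p_{-\mathbf 1}$ we have $p_{\mathbf 1}\in\DD$ with probability at least $(1-\alpha)/2$. On this event, the differences in (a) and (b) are at least $2\rho\asymp\eta_0N^{-1/2}$.

\paragraph{The case $\kappa<1/2$.}
Let $\X=[-1,1]^k$. Take $h=\ell^2=N^{-2/(m+5)}$ if the first term in \eqref{eq:kappa} is the minimum, and $h=\ell=N^{-1/(m+4)}$ otherwise. Either way, $\rho\asymp\eta N^{-\kappa}$ and $N\ell^4\asymp k\to\infty$.

Under $\bar\PP$, let $\sigma$ be uniform and let the data come from $p_\sigma$. Under $\PP_0$, let $\sigma$ be uniform and let the data come from $p_0$, independently of $\sigma$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
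\[
\mathrm{KL}(\bar\PP\|\PP_0)\le\tfrac43N\eta^2\ell^4\lesssim\eta^2k .
\]
By data processing, $\bar\PP(E)\log(1/\PP_0(E))\le\mathrm{KL}(\bar\PP\|\PP_0)+\log2$ for every event $E$. So for a small $\eta=\eta(m,\alpha)$ and large $N$,
\begin{equation}\label{eq:fano}
\PP_0(E)\le e^{-k/32}\quad\Longrightarrow\quad\bar\PP(E)\le(1-\alpha)/4 .
\end{equation}
Let $\Sigma=\{\sigma':p_{\sigma'}\in\DD\}$, which depends only on the data. Validity gives $\bar\PP(\sigma\in\Sigma)\ge1-\alpha$.

For (a), let $\hat x$ minimize $\max_{\sigma'\in\Sigma}x\cdot\sigma'$ over $\X$, with $\hat x=0$ if $\Sigma$ is empty. By Hoeffding's inequality, $\PP_0(\hat x\cdot\sigma\le-k/2)\le e^{-k/8}$. By \eqref{eq:fano}, with $\bar\PP$-probability at least $3(1-\alpha)/4$ we have both $\sigma\in\Sigma$ and $\hat x\cdot\sigma>-k/2$. On this event \eqref{eq:lin} gives
\[
v^*_\DD\ge\frac\rho k\max_{\sigma'\in\Sigma}\hat x\cdot\sigma'>-\frac\rho2,\qquad v^*=-\rho .
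\]
Averaging over $\sigma$ shows that some $p_\sigma$ satisfies (a).

For (b), the event $\{\sigma\in\Sigma,\ |\Sigma|\le2^ke^{-k/32}\}$ has $\PP_0$-probability at most $e^{-k/32}$. By \eqref{eq:fano}, $|\Sigma|>2^ke^{-k/32}$ with $\bar\PP$-probability at least $3(1-\alpha)/4$. Given such a $\Sigma$, draw $x$ uniformly from $\{-1,1\}^k$, independently of everything else, and let $Z$ be its Hamming distance from $\Sigma$.

McDiarmid's inequality gives $e^{-k/32}<\PP(Z=0)\le e^{-2(\Ep Z)^2/k}$, so $\Ep Z\le k/8$. It then also gives $\PP(Z>k/4)\le e^{-k/32}$. By Hoeffding's inequality, $\PP(x\cdot\sigma>k/4)\le e^{-k/32}$. Outside these two events, some $\sigma'\in\Sigma$ has $x\cdot\sigma'\ge k/2$, and the difference in (b) is at least $\rho/4$. The total probability is at least $(1-\alpha)/2$ for large $N$. Averaging over $(x,\sigma)$ proves (b). \qed

\subsection*{Proof of Theorem~\ref{thm:band}}

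Use the family \eqref{eq:family} with $h=\ell^2=(\log N/N)^{2/(m+5)}$. Then $Nh^2|Q_i|=\log N$ and $\log k\asymp\log N$. Define $\bar\PP$ and $\Sigma$ as in the preceding proof. The $o(\cdot)$ terms below are uniform over bands.

The constraints of a band are pointwise, so $\Sigma$ is either empty or a subcube of $\{-1,1\}^k$. In the second case, call cell $i$ \emph{free} if the $i$th coordinate is not constant on $\Sigma$. On a free cell,
\begin{equation}\label{eq:free}
l\le p_0-\eta h|b_i|\le p_0+\eta h|b_i|\le u .
\end{equation}
We first show that almost all cells are free with probability at least $1-\alpha-o(1)$.

The likelihood factorizes over the cells. Given the data, the signs $\sigma_i$ are therefore independent, with log-odds
\[
\Lambda_i=\sum_{n=1}^N\log\frac{p_0+\eta hb_i}{p_0-\eta hb_i}(\hat\xi^n).
\]
The logarithm equals $2\eta hb_i/p_0+O(\eta^2h^2\I_{Q_i})$, and $\int b_i=0$. So under each $p_\sigma$, the mean and the variance of $\Lambda_i$ are $O(N\eta^2h^2|Q_i|)=O(\eta^2\log N)$. Call cell $i$ \emph{undecided} if $|\Lambda_i|\le\frac12\log k$. For a small constant $\eta$, Chebyshev's inequality shows that each cell is undecided with probability $1-O(1/\log N)$. By Markov's inequality, all but $k/\sqrt{\log N}$ cells are undecided with probability $1-o(1)$.

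In an undecided cell, each sign has posterior probability at least $1/(2\sqrt k)$. If more than $k^{3/4}$ undecided cells are not free, the posterior probability of $\sigma\in\Sigma$ is at most $(1-1/(2\sqrt k))^{k^{3/4}}=o(1)$. Hence, with $\bar\PP$-probability at least $1-\alpha-o(1)$, we have $\sigma\in\Sigma$ and all but $o(k)$ cells are free. We work on this event.

By compactness, the oscillation of $f(x,\cdot)$ on $\Xi$ is bounded below by a positive constant. By uniform continuity, there are $\delta_0,r_0>0$ such that for each $x$ we can find balls $B_+,B_-\subset\Xi$ of radius $r_0$ with
\[
\inf_{B_+}f(x,\cdot)\ge\sup_{B_-}f(x,\cdot)+\delta_0 .
\]
For large $N$, each ball contains at least $c_2k$ free cells, where $c_2>0$ does not depend on $x$. Choose $\lceil c_2k\rceil$ of them in each ball. Let $q_x$ equal $p_0+\eta h|b_i|$ on the chosen cells of $B_+$, $p_0-\eta h|b_i|$ on the chosen cells of $B_-$, and $p_\sigma$ elsewhere. Since $\int b_i=0$ and $\int|b_i|$ is the same for all $i$, $q_x$ is a density. By \eqref{eq:free}, $q_x\in\DD$.

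Uniform continuity and $\int b_i=0$ give $\sum_i|\int f(x,\cdot)b_i|=o(1)$, uniformly in $x$. Since $\int|b_1|\asymp1/k$,
\[
\Ep_{q_x}[f(x,\xi)]-\Ep_{p_\sigma}[f(x,\xi)]\ge\eta h\Big(\delta_0c_2k\int|b_1|-o(1)\Big)\ge c\,h
\]
for all $x\in\X$ and large $N$. Taking infima over $x$ gives $v^*_\DD\ge v^*+ch$. Averaging over $\sigma$ yields the required $p^*$. \qed

\end{document}
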